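\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\LARGE \bf Stroke-Based Trajectory Tracking and Forward Motion for Underactuated Marine Vessels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies trajectory tracking for underactuated marine vessels with general nonlinear dynamics, rudder lift, bounded unmatched disturbances and unconstrained inputs. A recent polar-coordinate theorem gives exponential convergence to a small set, provided that the surge speed stays positive and two derivatives of the sideslip angle are available. Both requirements are removed here. Under one nondegeneracy condition on the sway equation, an oscillatory state feedback drives the errors in position, heading and pivot-point velocity to an arbitrarily small set, globally and at any exponential rate. The reference needs only bounded velocities and accelerations. Forward motion can be preserved whenever the reference surge speed has a positive lower bound, however small. Under damping and sign conditions, a static feedback tracks the position and velocity of the pivot point with a yaw-rate bound independent of the accuracy. For the standard diagonal hull and constant-speed references that turn one way, the critical speed for such a bound is found exactly. Finally, with stern-rudder lift and under sign and growth conditions, the pivot-point velocity cannot be replaced by that of the body origin.
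\end{abstract}

\section{Introduction}
A vessel driven by a surge force and a yaw moment has no independent input with which to oppose a lateral load. Tracking results for such vessels differ mainly in which errors they control and in what they assume about the hull.

One group of results drives all errors to zero for references that the undisturbed model can itself produce \cite{jiang,djp02,ma}. The latest ones, on parking \cite{pk} and underway docking \cite{kp}, treat a sway equation that is linear in the sway velocity and the yaw rate. A second group gives up the heading and tracks a position \cite{godhavn,ah,ct}. A third group uses transverse functions \cite{ms} to make the position and heading errors arbitrarily small, for arbitrary references \cite{do10,xm} or under disturbances \cite{wh}. These last designs are built on particular hull models, and their accuracy guarantee concerns the pose. In \cite{xm}, for example, the velocity errors converge only to a ball.

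General dynamics with bounded unmatched disturbances were treated in polar coordinates by Li \cite{li16}. The closest earlier result is \cite[Theorem 1]{li26}, which gives exponential convergence of the position, speed, course and course-rate errors to an arbitrarily small set. It has three restrictions. First, the reference may not stop. Second, the control law contains two derivatives of the sideslip angle, which depend on the unknown disturbance and its derivative. Third, the surge speed is assumed to stay positive in closed loop. Two ways around the last restriction are offered in \cite{li26}. One assumes a bound on the sway velocity and a sufficiently fast reference, and covers only large times. The other adds a barrier constraint, under which convergence is not proved.

This paper lifts the three restrictions and determines the price of doing so. Inputs are unconstrained, as in \cite{li26}. The contributions are as follows:
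\begin{itemize}
\item For all locally Lipschitz dynamics with a nondegenerate sway equation (Assumption 3), state feedback achieves global exponential tracking of position, heading and pivot-point velocity to any accuracy. The reference may stop or be infeasible. If its surge speed has a positive lower bound, positivity of the vessel's surge speed is obtained as a conclusion (Theorem 1). For a class containing the usual models, Assumption 3 is also necessary (Proposition 1).
\item Under damping and sign conditions (Assumption 4), a static feedback achieves forward tracking of the pivot point with a yaw-rate bound independent of the accuracy (Theorem 2). For the standard hull and constant-speed references that turn one way, this is possible above an explicit speed. Below it, accuracy $\varepsilon$ costs a yaw rate of exact order $1/\varepsilon$ (Theorem 3).
\item With stern-rudder lift, and under sign and growth conditions on the sway force, no causal controller guarantees both forward motion and arbitrarily accurate velocity of the body origin (Theorem 4).
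\end{itemize}
Without lift, the pivot point is the body origin. The course rate is not among our objectives, for the reason given in Remark 1.

Several tools are borrowed. The pivot-point shift is taken from \cite{fp}. Producing a missing force by oscillation is classical \cite{mcb}, and our version combines the chattering idea of \cite{gam} with sampled selection of controls as in \cite{clss}. Steering the course in place of the heading follows \cite{li16,bpmp}. The instability caused by lift is studied in \cite{godhavn,ct}, and related performance limits in \cite{ahk}.

Section II states the problem, and Section III proves the main theorem. Section IV treats bounded yaw rates and the two limitations. Section V evaluates the results on the vessel of \cite{li26}, and Section VI concludes.

\section{Problem Statement}
\subsection{Vessel Model}
Let $J(\psi)$ be the planar rotation through $\psi$. The model of \cite{li26} is
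\begin{equation}
\begin{aligned}
\dot p&=J(\psi)[u,v]^T,\qquad \dot\psi=r,\\
\dot u&=f_u+b_u\tau_u+d_u,\\
\dot v&=f_v+\epsilon_r\tau_r+d_v,\\
\dot r&=f_r+b_r\tau_r+d_r,
\end{aligned}\label{model}
\end{equation}
where $p\in\RR^2$ is the position, $\psi\in\RR$ the heading, $(u,v)$ the surge and sway velocities, and $r$ the yaw rate. The inputs are $\tau_u$ and $\tau_r$. The gains $b_u,b_r>0$ and the lift coefficient $\epsilon_r\in\RR$ are known constants, and $f_u,f_v,f_r$ are known locally Lipschitz functions of $(u,v,r)$. Differential relations are understood almost everywhere.

\emph{Assumption 1}. The disturbances are measurable and satisfy $|d_u|\le d_{uM}$, $|d_v|\le d_{vM}$, $|d_r|\le d_{rM}$, with known positive bounds. Such disturbances are called admissible.

\subsection{Pivot-Point Transformation}
Put $\ell=\epsilon_r/b_r$. The pivot point and its sway velocity are
\begin{equation*}
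q=p-\ell[\cos\psi,\sin\psi]^T,\qquad w=v-\ell r .
\end{equation*}
They satisfy
\begin{equation}
\dot q=J(\psi)[u,w]^T,\qquad \dot w=F(u,w,r)+\delta, \label{pivot}
\end{equation}
where $F(u,w,r)=(f_v-\ell f_r)(u,w+\ell r,r)$ and $\delta=d_v-\ell d_r$. The range of $\delta$ is $|\delta|\le\delta_M:=d_{vM}+|\ell|d_{rM}$.

For a reference $(p_d,\psi_d)$, define $q_d$ in the same way, and put $[u_d,w_d]^T=J(\psi_d)^T\dot q_d$ and $r_d=\dot\psi_d$.

\emph{Assumption 2}. The signals $u_d,w_d,r_d$ are bounded and Lipschitz, with known constants.

The reference need not satisfy the sway equation. A reference of \cite{li26}, with speed $u_{ld}$ and course $\psi_{ld}$, corresponds to $\psi_d=\psi_{ld}$ and $u_d=u_{ld}$. The tracking error is
\begin{equation}
E=|p-p_d|+|\psi-\psi_d|+|u-u_d|+|w-w_d|. \label{E}
\end{equation}

\emph{Remark 1}. With $u_l=\sqrt{u^2+v^2}$, the course rate is $r+(u\dot v-v\dot u)/u_l^2$. It contains the term $(ud_v-vd_u)/u_l^2$. Under any input that is continuous in time, an admissible step in the disturbance can make it jump by $\min\{d_{uM},d_{vM}\}/u_l$. Continuous state feedback therefore cannot make the course-rate error arbitrarily small under Assumption 1.

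\subsection{Sway Coupling}
Since no input enters (\ref{pivot}), $w$ has to be steered through $u$ and $r$. A term $cr$ with constant $c$ is of no use for this purpose, because its integral is fixed by the heading. We ask that something unbounded remain once such a term is removed.

\emph{Assumption 3}. For all $w,c\in\RR$ and every compact interval $I$ of positive length, $F(u,w,r)-cr$ is unbounded above and below on $(u,r)\in I\times\RR$.

This holds if $F=X(u,w)r+o(|r|)$ as $|r|\to\infty$ and no $X(\cdot,w)$ is constant on an interval, since one can pick $u\in I$ with $X(u,w)\ne c$. In particular, it holds for the models $F=(X_0+X_1u)r+Y(u,w)$ with Coriolis coefficient $X_1\neq0$, whatever $Y$ is. These include the hulls of \cite{pk,kp} and the example of \cite{li26}. It also holds if the leading term of $F$ in $r$ is a nonzero multiple of $|r|r$ or $r^3$.

\emph{Proposition 1}. Let $I,W$ be open intervals. Suppose that $F-cr\ge-C_0$ on $I\times W\times\RR$, or that $F-cr\le C_0$ there, and let $\delta_M>C_0$. Take $\psi_d=0$ and a constant $(u_d,w_d)\in I\times W$. Then, for some $\varepsilon>0$ and some constant admissible disturbance, no input keeps $E\le\varepsilon$ for all large $t$.

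\emph{Proof}. In the first case take $\delta=\delta_M$. If $E\le\varepsilon$ with $\varepsilon$ small, then $(u,w)\in I\times W$ and $w-c\psi$ is bounded. However, the derivative of $w-c\psi$ is at least $\delta_M-C_0>0$. The second case is symmetric. \qed

If $F=F_1(u,r)+F_2(u,w)$ with continuous terms, any failure of Assumption 3 gives such a bound. By Theorem 1 below, Assumption 3 is then necessary and sufficient for arbitrarily accurate tracking of all references under all disturbance bounds.

\subsection{Problem Formulation}
The controller may use the state of (\ref{model}) and the reference, but no derivative of the state. From every initial state, it must drive $E$ exponentially to a set of prescribed size. If $u_d$ has a positive lower bound and $u(0)>0$, it must also keep $u(t)>0$ for all $t\ge0$.

\section{Stroke-Based Tracking Controller}
Assumptions 1--3 are in force throughout this section.

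\subsection{Strokes}
The missing sway force is produced by short maneuvers that leave no net change in surge speed or heading.

\emph{Definition 1}. A stroke of height $\eta>0$ is a pair $(g,\phi)$ of smooth functions with compact support in $(0,1)$ such that $0\le g\le\eta$. Its mean force is
\begin{equation*}
\bar F_{g,\phi}(u,w,r)=\int_0^1F\big(u+g(s),w,r+\phi'(s)\big)\,ds .
\end{equation*}

The sign condition on $g$ ensures that a stroke never lowers the surge speed. The next lemma shows that arbitrarily low strokes produce arbitrarily large forces.

\emph{Lemma 1}. Let $K\subset\RR^3$ be compact and let $M,\eta>0$. There is a finite set of strokes of height $\eta$ such that, at each point of $K$, one of them has mean force above $M$ and one has mean force below $-M$.

\emph{Proof}. Fix $(u,w,r)\in K$ and put
\begin{equation*}
\Phi(\rho)=\max_{0\le x\le\eta}F(u+x,w,r+\rho).
\end{equation*}
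For $\rho_1<0<\rho_2$ let $s_0=\rho_2/(\rho_2-\rho_1)$, so that $s_0\rho_1+(1-s_0)\rho_2=0$. We claim that some such pair satisfies
\begin{equation}
s_0\Phi(\rho_1)+(1-s_0)\Phi(\rho_2)>M. \label{chord}
\end{equation}
Otherwise $(\Phi(\rho_2)-M)/\rho_2\le(\Phi(\rho_1)-M)/\rho_1$ for all pairs. Choose $c$ between the supremum of the left side and the infimum of the right side. Then $\Phi(\rho)\le M+c\rho$ for all $\rho\ne0$, which contradicts Assumption 3 for $I=[u,u+\eta]$.

Let $x_i$ attain $\Phi(\rho_i)$, and let $\omega:(0,1)\to[0,1]$ be smooth with compact support. Define $\phi(0)=0$ and
\begin{equation*}
(g,\phi')(s)=\begin{cases}\omega\big(\frac{s}{s_0}\big)(x_1,\rho_1),&s<s_0,\\[2pt] \omega\big(\frac{s-s_0}{1-s_0}\big)(x_2,\rho_2),&s>s_0,\end{cases}
\end{equation*}
with the value zero at $s_0$. Since $\int_0^1\phi'=0$, this is a stroke. As $\omega\to1$ pointwise, its mean force tends to the left side of (\ref{chord}). Hence some stroke has mean force above $M$ at $(u,w,r)$, and by continuity on a neighborhood. The same argument applies to $-F$, and finitely many neighborhoods cover $K$. \qed

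\subsection{Controller Design}
The design parameters are a rate $\lambda>0$, a bound $\mu\in(0,\infty]$ on the approach speed, and a gain $k\ge\max\{2,3\lambda\}$. In this section, $C$ denotes constants that depend only on $\lambda$, $\ell$ and the bounds in Assumptions 1 and 2.

Time is divided at instants $0=t_0<t_1<\cdots$. On $[t_j,t_{j+1}]$, of length $h\le1$, a stroke $(g,\phi)$ of height $1/k$ is played through the signals
\begin{equation*}
u^s(t)=g\Big(\frac{t-t_j}{h}\Big),\qquad \psi^s(t)=h\,\phi\Big(\frac{t-t_j}{h}\Big).
\end{equation*}
They are smooth across the $t_j$, however the strokes are chosen. Put $\bar u=u-u^s$, $\bar\psi=\psi-\psi^s$ and $\bar r=r-\dot\psi^s$. At each $t_j$ these equal $u$, $\psi$ and $r$.

\subsubsection{Kinematic Tracking}
Let $e=q-q_d$, $e_\psi=\bar\psi-\psi_d$, and
\begin{equation}
\kappa(e)=\frac{\lambda e}{\max\{1,\lambda|e|/\mu\}}. \label{kappa}
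\end{equation}
The map $\kappa$ is $\lambda$-Lipschitz, and $|\kappa(e)|=\min\{\lambda|e|,\mu\}$. The velocity commands are
\begin{equation*}
\begin{bmatrix}u_c\\w_c\end{bmatrix}=\begin{bmatrix}u_d\\w_d\end{bmatrix}-J(\bar\psi)^T\kappa(e),\qquad r_c=r_d-2\lambda e_\psi .
\end{equation*}
Write $z_u=\bar u-u_c$, $z_w=w-w_c$, $z_r=\bar r-r_c$ and $\xi=(e,e_\psi,z_u,z_w,z_r)$. Substitution in (\ref{pivot}) gives
\begin{gather}
\dot e=-\kappa(e)+\Delta,\qquad \dot e_\psi=-2\lambda e_\psi+z_r, \label{kin}\\
|\Delta|\le|z_u|+|z_w|+|\dot q_d||e_\psi|+u^s+|\psi^s|(|u|+|w|). \label{Delta}
\end{gather}
The position error will be estimated with the following lemma, where $1/\infty=0$.

\emph{Lemma 2}. Let $y\ge0$ be locally absolutely continuous on $[0,T)$, with
\begin{equation*}
\dot y\le-\min\{\lambda y,\mu\}+Ae^{-2\lambda t}+B,
\end{equation*}
where $A\ge0$ and $0\le B\le\mu/2$. Then, with $Y=y(0)+A/\lambda$,
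\begin{equation*}
y(t)\le Ye^{4\lambda Y/\mu}e^{-\lambda t}+B/\lambda .
\end{equation*}

\emph{Proof}. Let $x=\max\{y-B/\lambda,0\}$ and $c=2\lambda/\mu$. Since $\min\{\lambda x,\mu/2\}\ge\lambda x/(1+cx)$, we have $\dot x\le-\lambda x/(1+cx)+Ae^{-2\lambda t}$. In particular, $x\le Y$. Hence $V=xe^{cx}$ satisfies $\dot V\le-\lambda V+e^{2cY}Ae^{-2\lambda t}$, and integration gives $x\le V\le Ye^{2cY}e^{-\lambda t}$. \qed

\subsubsection{Dynamic Tracking}
Both $|\dot u_c|$ and $|\dot w_c|$ are at most $|\dot u_d|+|\dot w_d|+\lambda|\bar r||e|+\lambda|\dot e|$, and $|\dot e|\le|\bar u|+1+|w|+|\dot q_d|$. Therefore
\begin{equation}
|\dot u_c|,\,|\dot w_c|\le N:=N_0(1+|\xi|^2), \label{N}
\end{equation}
where $N_0\ge1$ depends only on $\lambda$ and the bounds in Assumption 2. The control law is
\begin{equation}
\begin{aligned}
b_u\tau_u&=-f_u+\dot u^s-kNz_u,\\
b_r\tau_r&=-f_r+\ddot\psi^s+\dot r_d-2\lambda(\bar r-r_d)-kz_r .
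\end{aligned}\label{law}
\end{equation}
It yields
\begin{equation}
\begin{aligned}
\dot z_u&=-kNz_u+d_u-\dot u_c,\qquad \dot z_r=-kz_r+d_r,\\
\dot z_w&=F(\bar u+g,w,\bar r+\phi')+\delta-\dot w_c .
\end{aligned}\label{z}
\end{equation}

It remains to select the strokes and their durations. For each integer $n\ge1$, let $K_n$ be a compact set, independent of $t$ and $k$, that contains $(\bar u,w,\bar r)$ whenever $|\xi|\le n+1$. Let $\mathcal S_n$ be a set of strokes as in Lemma 1 for $K=K_n$, $\eta=1/k$ and
\begin{equation*}
M=M_n:=1+\delta_M+N_0\big(1+(n+1)^2\big)+3\lambda n .
\end{equation*}
No term of order $1/h$ occurs in (\ref{kin}) or (\ref{z}). So there is a constant $L_n$, independent of $h$, that bounds the derivatives of $\xi$ and of $(\bar u,w,\bar r)$ while $|\xi|\le n+1$ and a stroke of $\mathcal S_n$ is played. Since $\mathcal S_n$ is finite, we can choose $h_n\in(0,1]$ such that, for all its strokes and all $s$:
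\begin{itemize}
\item[(a)] $L_nh_n\le1/k$ and $3\lambda h_n\le1/2$;
\item[(b)] $h_n|\phi(s)|(1+|\bar u|+|w|)\le1/k$ on $K_n$;
\item[(c)] the values of $F(\bar u+g(s),w,\bar r+\phi'(s))$ at two points of $K_n$ within distance $L_nh_n$ differ by at most $1$.
\end{itemize}

\emph{Selection rule}. At time $t_j$, let $n\ge1$ be the least integer with $|\xi(t_j)|\le n$. Let $\sigma=1$ if $z_w(t_j)\ge0$, and $\sigma=-1$ otherwise. Set $t_{j+1}=t_j+h_n$, and play a stroke of $\mathcal S_n$ that minimizes $\sigma\bar F_{g,\phi}(u,w,r)$ at the state measured at $t_j$.

\emph{Lemma 3}. The solution exists on $[0,t_\infty)$, where $t_\infty=\lim t_j$, and there
\begin{equation}
|z_w(t)|\le2|z_w(0)|e^{-3\lambda t}+2/k. \label{zw}
\end{equation}

\emph{Proof}. By (a), $|\xi(t)-\xi(t_j)|\le1/k<1$ on $[t_j,t_{j+1}]$ for as long as $|\xi|\le n+1$. Hence the solution exists on the whole interval and satisfies both bounds. By (\ref{N}), (\ref{z}), (c) and the selection rule,
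\begin{equation*}
\sigma\big[z_w(t_{j+1})-z_w(t_j)\big]\le-3\lambda nh_n\le-3\lambda h_n|z_w(t_j)| .
\end{equation*}
If $\sigma z_w(t_{j+1})\ge0$, this gives $|z_w(t_{j+1})|\le e^{-3\lambda h_n}|z_w(t_j)|$. Otherwise $|z_w(t_{j+1})|\le|z_w(t_{j+1})-z_w(t_j)|\le1/k$. By induction,
\begin{equation*}
|z_w(t_j)|\le\max\{|z_w(0)|e^{-3\lambda t_j},1/k\}.
\end{equation*}
On $[t_j,t_{j+1}]$, $z_w$ moves by at most $1/k$, and $e^{3\lambda h_n}\le2$. This proves (\ref{zw}). \qed

Since $N\ge1$ and $|d_u-\dot u_c|\le(1+d_{uM})N$, the first line of (\ref{z}) gives
\begin{align*}
|z_u(t)|&\le|z_u(0)|e^{-kt}+(1+d_{uM})/k,\\
|z_r(t)|&\le|z_r(0)|e^{-kt}+d_{rM}/k .
\end{align*}
Combining these bounds with (\ref{kin}), (\ref{Delta}), (\ref{zw}) and (b), we obtain on $[0,t_\infty)$
\begin{multline}
|e_\psi|+|z_u|+|z_w|+|z_r|+|\Delta|\\
\le C|\xi(0)|e^{-2\lambda t}+C/k. \label{inner}
\end{multline}

\emph{Theorem 1}. Consider (\ref{model}) with any $\epsilon_r$, under Assumptions 1--3. Fix $\lambda>0$ and $\mu\in(0,\infty]$, and apply (\ref{law}) with the selection rule. For all $k$ above a value that is independent of the initial state, and for every initial state and admissible disturbance, the following hold.
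\begin{itemize}
\item[(i)] The solution exists for all $t\ge0$. Along it, the velocities and inputs are bounded and $\inf_j(t_{j+1}-t_j)>0$.
\item[(ii)] With $E_0=E(0)+|r(0)-r_d(0)|$,
\begin{equation}
E(t)\le CE_0e^{CE_0/\mu}e^{-\lambda t}+C/k. \label{main}
\end{equation}
In particular, $E(t)\le CE_0e^{-\lambda t}+C/k$ if $\mu=\infty$.
\item[(iii)] If $u_d\ge u_m>0$, $\mu\le u_m/2$ and $k>4d_{uM}/u_m$, then $u(t)\ge\min\{u(0),u_m/4\}$ for all $t\ge0$. Moreover, $u\ge u_m/4$ after a finite time, even if $u(0)\le0$.
\end{itemize}

\emph{Proof}. By (\ref{kin}) and (\ref{inner}), Lemma 2 applies to $y=|e|$ as soon as $C/k\le\mu/2$. Hence, on $[0,t_\infty)$,
\begin{equation}
|\xi(t)|\le C|\xi(0)|e^{C|\xi(0)|/\mu}e^{-\lambda t}+C/k. \label{xi}
\end{equation}
Thus only finitely many values of $n$ are used, and so only finitely many strokes and durations. This gives $t_\infty=\infty$ and (i). Next, $|\xi(0)|\le CE_0$. Also $E\le C|\xi|+C/k$, because $u^s$ and $|\psi^s|$ are at most $1/k$. So (\ref{xi}) gives (ii).

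In case (iii), $u_c\ge u_m/2$. Whenever $\bar u\le u_m/4$, we have
\begin{equation*}
\dot{\bar u}=-kNz_u+d_u\ge ku_m/4-d_{uM}>0 .
\end{equation*}
Both claims follow for $\bar u$, and they carry over to $u\ge\bar u$. \qed

\emph{Remark 2}. Take $\epsilon_r=0$ and a reference of \cite{li26} with $u_{ld}\ge u_m$. The speed error is at most $E$, and the course error is at most $(1+2/u_m)E$ once $E\le u_m/2$. Theorem 1 thus gives convergence of position, speed and course, and of the heading as well, in forward motion and for every $u_m>0$. No bound on $v$ and no sway damping is assumed.

\emph{Remark 3}. The transient term in (\ref{main}) depends neither on $k$ nor on $f_u,f_v,f_r$. The inputs and the yaw rate do, and they can be very large for large $k$. The next section examines when a large yaw rate can be avoided.

\section{Forward Tracking and Its Limits}
\subsection{Static Feedback with Bounded Yaw Rate}
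If the heading is left free, the vessel can balance a lateral load by sideslip. In this subsection and the next, $w_d=0$ and $U:=u_d\ge u_m>0$. Thus $U$ and $\psi_d$ are the desired speed and course of the pivot point. For $\epsilon_r=0$ these are the references of \cite{li26}. Assumption 3 is replaced by the following conditions, which involve only the model and the reference.

\emph{Assumption 4}. As $|w|\to\infty$, $\sgn(w)F(u,w,r)\to-\infty$ uniformly on bounded sets of $(u,r)$. Moreover, there are $\beta_M\in(0,\pi/2)$ and $R,\gamma>0$ such that, for all $t$ and both signs,
\begin{multline}
\pm\big[F(U\cos\beta,U\sin\beta,r_d\pm R)-\dot U\sin\beta\big]\\
+RU\cos\beta\ge\delta_M+\gamma\quad\text{if }|\beta|\le\beta_M, \label{auth}
\end{multline}
\begin{multline}
\pm F(U\cos\beta_M,\pm w,r_d)-\dot U\sin\beta_M\\
\le-\delta_M-\gamma\quad\text{if }w\ge U\sin\beta_M. \label{barrier}
\end{multline}

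Condition (\ref{auth}) says that an extra yaw rate $R$ turns the course against any disturbance. Condition (\ref{barrier}) says that sideslip beyond $\beta_M$ decays.

Take $\mu=\lambda\le\min\{1,u_m/2\}$ in (\ref{kappa}), and define $S\ge u_m/2$ and $\theta$ by
\begin{equation*}
\dot q_d-\kappa(e)=S[\cos\theta,\sin\theta]^T,\qquad|\theta-\psi_d|\le\pi/6 .
\end{equation*}
With $\sat_b$ denoting projection onto $[-b,b]$, set
\begin{gather*}
\beta=\arcsin\sat_{\sin\beta_M}(w/S),\qquad\chi=\psi+\beta-\theta,\\
\rho=-R\sat_1(k\chi),\qquad u_c=S\cos\beta,\qquad r_c=r_d+\rho .
\end{gather*}
The control law is
\begin{equation}
\begin{aligned}
b_u\tau_u&=-f_u-k^2(u-u_c),\\
b_r\tau_r&=-f_r-k^2(r-r_c).
\end{aligned}\label{static}
\end{equation}
It is locally Lipschitz on the whole state space and does not contain $f_v$.

\emph{Theorem 2}. Let Assumptions 1, 2 and 4 hold, with $w_d=0$ and $U\ge u_m>0$. There are $\lambda_0,C>0$ such that, for $\lambda\le\lambda_0$ and $k\ge C/\lambda$, every solution of (\ref{model}) and (\ref{static}) exists for all $t\ge0$, has bounded velocities and inputs, and satisfies
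\begin{gather*}
|e(t)|+|\dot e(t)|\le C_0e^{-\lambda t}+C/(\lambda k),\\
u(t)\ge\min\{u(0),\tfrac14u_m\cos\beta_M\},\\
\limsup_{t\to\infty}|r-r_d|\le R+1 .
\end{gather*}
Here $C_0$ depends on the initial state, but not on $k$ or the disturbance. Moreover, $u\ge\frac14u_m\cos\beta_M$ after a finite time.

\emph{Proof}. Let $k\ge1/\lambda$. Constants $C$ and $O(\cdot)$ are independent of $k$, $\lambda$, the disturbance and the initial state. The times $T_i$ may depend on the initial state, but not on the other three.

\emph{Step 1: bounds.} We have $\dot u=-k^2(u-u_c)+d_u$ and $\dot r=-k^2(r-r_c)+d_r$, with $\frac12u_m\cos\beta_M\le u_c\le C$ and $|r_c|\le C$. For large $k$, $\dot u\ge1$ whenever $u\le\frac14u_m\cos\beta_M$, which proves the claims on $u$. Also, $(u,r)$ is bounded uniformly in $k$ and enters a fixed bounded set. By the first part of Assumption 4, the same is true of $w$. Hence the solution is global, the inputs are bounded, and $|u|,|w|,|r|,|\dot w|,|\dot e|\le C$ for $t\ge T_1$.

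\emph{Step 2: velocity loops.} For $t\ge T_1$, the vector $J(\psi_d)^T\kappa(e)$ and its derivative are $O(\lambda)$. Since $(S,\theta-\psi_d)$ are the polar coordinates of $[U,0]^T-J(\psi_d)^T\kappa(e)$,
\begin{equation}
|S-U|+|\dot S-\dot U|+|\dot\theta-r_d|\le C\lambda. \label{close}
\end{equation}
It follows that $|\dot\beta|,|\dot\chi|,|\dot u_c|\le C$ and $|\dot r_c|\le Ck$. Therefore, for $t\ge T_2=T_1+1$,
\begin{equation}
|u-u_c|+|r-r_c|\le Ce^{-k^2}+C/k\le C/k. \label{fast}
\end{equation}
For large $k$ this gives the yaw-rate bound.

\emph{Step 3: course.} Let $t\ge T_2$ and $\pm\chi\ge1/k$, so that $r=r_d\mp R+O(\lambda)$. Almost everywhere on the set where $|w|\ge S\sin\beta_M$, we have $\dot\beta=0$, and so $\pm\dot\chi\le-R+C\lambda$. Elsewhere $w=S\sin\beta$, and so
\begin{equation*}
S\dot\chi\cos\beta=S(r-\dot\theta)\cos\beta+F(u,w,r)+\delta-\dot S\sin\beta .
\end{equation*}
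Then (\ref{auth}), (\ref{close}) and (\ref{fast}) give $\pm S\dot\chi\cos\beta\le-\gamma+C\lambda$. For small $\lambda_0$, $|\chi|$ decreases at a fixed positive rate in both cases. Hence $|\chi|\le1/k$ and $\rho=-Rk\chi$ for $t\ge T_3$.

\emph{Step 4: sideslip.} Let $m=|w|-S\sin\beta_M$, and suppose that $m>0$ on $(t',t]$ with $t'\ge T_3$. There $\beta$ is constant, so $\dot\chi=\rho+O(\lambda)$. Since $\dot\rho=-Rk\dot\chi$, we get $|\rho(t)|\le Re^{-Rk(t-t')}+C\lambda$. By (\ref{barrier}), (\ref{close}) and (\ref{fast}),
\begin{equation*}
\dot m\le-\gamma+C\lambda+C|\rho|\le-\gamma/2+CRe^{-Rk(t-t')}
\end{equation*}
for small $\lambda_0$. Thus $m(t)\le m(t')-\gamma(t-t')/2+C/k$. Take for $t'$ the last zero of $m$ in $[T_3,t]$, or $T_3$ if there is none. Since $m(T_3)\le C$, we obtain $m\le C/k$ for $t\ge T_4$.

\emph{Step 5: position.} For $t\ge T_4$ we have $|w-S\sin\beta|=\max\{m,0\}\le C/k$. Together with (\ref{fast}) and $|\chi|\le1/k$, this gives
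\begin{equation*}
\dot q=S[\cos\theta,\sin\theta]^T+O(1/k),
\end{equation*}
that is, $\dot e=-\kappa(e)+O(1/k)$. For $k\ge C/\lambda$, Lemma 2 applies from time $T_4$ with $A=0$, and $|\dot e|\le\lambda|e|+C/k$. On $[0,T_4]$, Step 1 bounds $e$ and $\dot e$ uniformly in $k$. \qed

\subsection{The Critical Speed}
By the standard hull we mean
\begin{equation}
F=-aur-D(w),\qquad0<a<1, \label{hull}
\end{equation}
where $D$ is odd, locally Lipschitz, strictly increasing and unbounded. This is the sway equation for diagonal inertia with $a=m_{11}/m_{22}$ and no lift \cite{djp04}. Define
\begin{equation}
u^*=D^{-1}(\delta_M). \label{ustar}
\end{equation}
A motion is said to have accuracy $\varepsilon$ if $u>0$ and $|e|+|\dot e|\le\varepsilon$ for all large $t$.

\emph{Theorem 3}. Consider (\ref{hull}) under Assumptions 1 and 2, with $w_d=0$ and $U\ge u_m>0$.
\begin{itemize}
\item[(i)] If $\inf_t[D(U)+\dot U]>\delta_M$, then (\ref{static}) attains every accuracy with the same ultimate yaw-rate bound. This covers every constant $U>u^*$, however sharply the reference turns.
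\item[(ii)] Let $U<u^*$ be constant, and suppose that $r_d$ does not change sign. Under a suitable constant admissible disturbance, every motion of accuracy $\varepsilon$, under any input, satisfies
\begin{equation}
\liminf_{t\to\infty}\frac1t\int_0^t|r-r_d|\ge\frac{\delta_M-D(U+\varepsilon)}{a\varepsilon}. \label{lower}
\end{equation}
\item[(iii)] For every $u_m>0$, the controller of Theorem 1 with suitable strokes attains each small accuracy $\varepsilon$ with $\limsup_{t\to\infty}|r|\le C/\varepsilon$, where $C$ is independent of $\varepsilon$.
\end{itemize}

\emph{Proof}. (i) The first part of Assumption 4 is clear. The left side of (\ref{barrier}) is at most
\begin{equation*}
aU|r_d|\cos\beta_M-D(U\sin\beta_M)-\dot U\sin\beta_M,
\end{equation*}
which tends to $-D(U)-\dot U$ uniformly in $t$ as $\beta_M\to\pi/2$. This fixes $\beta_M$ and $\gamma$. The left side of (\ref{auth}) is at least $(1-a)Ru_m\cos\beta_M-C$, with $C$ independent of $R$. Hence (\ref{auth}) holds for large $R$, and Theorem 2 applies.

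(ii) By symmetry, assume $r_d\le0$, and take $\delta=\delta_M$. Put $\alpha=\psi_d-\psi$. For large $t$ we have $|w|\le U+\varepsilon$ and $u=U\cos\alpha+\zeta$ with $|\zeta|\le\varepsilon$. Since $u>0$,
\begin{align*}
&\tfrac{d}{dt}(w-aU\sin\alpha)\\
&\qquad=-aur_d-a\zeta(r-r_d)-D(w)+\delta_M\\
&\qquad\ge\delta_M-D(U+\varepsilon)-a\varepsilon|r-r_d| .
\end{align*}
The function $w-aU\sin\alpha$ is bounded, so averaging in time gives (\ref{lower}).

(iii) Let $\omega_1,\omega_2:(0,1)\to[0,1]$ be nonzero smooth functions with disjoint compact supports and equal integrals. The two strokes $g=\omega_1/k$, $\phi'=\pm A_nk(\omega_1-\omega_2)$ have mean forces
\begin{equation*}
-aur-\frac{ar}{k}\int_0^1\omega_1-D(w)\mp aA_n\int_0^1\omega_1^2 .
\end{equation*}
They can serve as $\mathcal S_n$ with $A_n$ independent of $k$, because $K_n$ and $M_n$ are independent of $k$. Take $\mu=u_m/2$ and $k$ a large multiple of $1/\varepsilon$. Theorem 1 gives accuracy $\varepsilon$. By (\ref{xi}), eventually only $n=1$ is used, and then $|r|\le|\bar r|+A_1k\le C/\varepsilon$. \qed

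\subsection{The Non-Minimum Phase Case}
A stern rudder gives $\epsilon_r<0$. Theorem 1 then controls the position of the body origin, but the velocity of the pivot point. The next result shows that this distinction cannot be removed. A controller is called causal if two disturbances that agree on $[0,t]$ produce the same motion on $[0,t]$. Such a controller may even measure the disturbance and its derivatives.

\emph{Theorem 4}. Let $\epsilon_r<0$ and $\dot p_d=[U,0]^T$ with constant $U>0$. Suppose that, for some $C$,
\begin{gather}
\beta F(U\cos\beta,U\sin\beta,0)<0\quad\text{if }0<|\beta|\le\tfrac\pi2, \label{sign}\\
\sgn(w)F\le C(1+w^2+r^2)\quad\text{if }0\le u\le2U. \label{growth}
\end{gather}
Then there is $\varepsilon>0$ such that no causal controller, initial state and time $T$ ensure
\begin{equation}
u(t)>0,\quad|\dot p(t)-\dot p_d|\le\varepsilon\quad\text{for all }t\ge T \label{goal}
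\end{equation}
for all smooth admissible disturbances.

\emph{Proof}. Put $L=-\ell>0$, so that $Lr=w-v$. Suppose that (\ref{goal}) holds with $\varepsilon\le U/2$. Then $u$ and $v$ are within $\varepsilon$ of $U\cos\psi$ and $-U\sin\psi$. After a shift by a multiple of $2\pi$, it follows that $|\psi|\le\pi/2+\arcsin(\varepsilon/U)<\pi$ for $t\ge T$.

We first bound $w$. On an interval where $|w|\ge4U$, $r$ has the sign of $w$ and $|w|/2\le L|r|\le2|w|$. Thus $\psi$ is monotone there, and the interval is shorter than $\pi L/U$. By (\ref{growth}), $\frac{d}{dt}\ln|w|\le C_1|\dot\psi|$ on it, with $C_1$ independent of $\varepsilon$ and the controller. Hence $|w|\le4Ue^{2\pi C_1}$ for $t\ge T+\pi L/U$. For these times,
\begin{equation}
\begin{aligned}
L\dot\psi&=w+U\sin\psi+O(\varepsilon),\\
\dot w&=F\Big(U\cos\psi,w,\frac{w+U\sin\psi}{L}\Big)+\delta+O(\varepsilon).
\end{aligned}\label{zero}
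\end{equation}

If the theorem is false, (\ref{goal}) can be ensured for a sequence $\varepsilon_i\to0$, with times $T_i$. Let $\varrho:\RR\to[0,1]$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Expose the $i$th controller to $\delta=0$ and to $\delta=\delta_M\varrho(t-T_i-i)$, with all disturbances zero up to time $T_i+i$. The two motions agree up to that time, which we take as the new time origin. By (\ref{zero}) and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to two solutions on $\RR$ of
\begin{gather*}
L\ddot\psi=H(\psi,\dot\psi)+\delta,\\
H(\psi,r)=F(U\cos\psi,Lr-U\sin\psi,r)+Ur\cos\psi .
\end{gather*}
The first has $\delta=0$ and the second has $\delta=\delta_M\varrho$. They agree for $t\le0$, and both have $|\psi|\le\pi/2$ and bounded $\dot\psi$. By (\ref{sign}), $\psi H(\psi,0)>0$ for $0<|\psi|\le\pi/2$, and $H(0,0)=0$.

The closure of the first orbit in the $(\psi,\dot\psi)$ plane is compact and invariant. At a point of it where $\psi$ is largest, $\dot\psi=0$ and $\ddot\psi\le0$, so $\psi\le0$. Likewise, the smallest value of $\psi$ is nonnegative. The first solution is therefore zero.

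Consequently, the second solution has $\psi(0)=\dot\psi(0)=0$. Along it, $H=c_1(t)\psi+c_2(t)\dot\psi$ with $c_1\ge0$ and $c_1,|c_2|\le C_2$. Thus $(\psi,\dot\psi)$ solves a linear system with nonnegative off-diagonal entries and nonnegative forcing, and both components stay nonnegative. For $t\ge1$ we then have $L\ddot\psi\ge-C_2\dot\psi+\delta_M$. Hence $\liminf\dot\psi\ge\delta_M/C_2>0$, which contradicts $|\psi|\le\pi/2$. \qed

\emph{Remark 4}. Conditions (\ref{sign}) and (\ref{growth}) hold at every speed for (\ref{hull}). They also hold for the pivot-point model $F=X(u)r+Y(u)w$ of \cite{fp} when $Y<0$ on $[0,U]$. For these vessels, raising the reference speed does not reconcile the hypothesis $u>0$ of \cite{li26} with arbitrarily small speed and course errors of the body origin.

\section{Numerical Studies}
This section evaluates the preceding formulas and reports no simulation. The vessel of \cite{li26} has $\epsilon_r=0$ and the form (\ref{hull}), with $a\approx0.6745$, $\delta_M\approx2.923\,\mathrm{m/s^2}$ and
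\begin{equation*}
D(w)\approx0.8263\,(w+0.2|w|w+0.1w^3).
\end{equation*}
All three damping terms are taken to be dissipative, as in \cite{djp04}. The last two are printed with the opposite sign in \cite{li26}, and Theorem 1 applies with either sign. The references used there have constant speed and $-0.05\le r_d\le0$ rad/s.

Equation (\ref{ustar}) gives $u^*\approx1.98$ m/s. At $U=10$ m/s, take $\beta_M=\pi/12$, $R=3$ and $\gamma=1$. The left side of (\ref{auth}) then exceeds $4.4$ and that of (\ref{barrier}) is below $-4.3$, so Theorem 2 applies.

The speeds $1.3$ and $1.8$ m/s tested in \cite{li26} lie below $u^*$, as does the value $1.49$ m/s reported there as sufficient. Theorem 1 guarantees forward tracking at these speeds. For $\varepsilon=0.1$, however, (\ref{lower}) shows that every controller needs a mean $|r-r_d|$ of at least $2.8$ rad/s at $1.8$ m/s, and of about $18$ rad/s at $1.3$ m/s, under the worst constant disturbance. The simulations in \cite{li26} use zero-mean random disturbances and so do not meet this case.

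\section{Conclusion}
Under a nondegeneracy condition on the sway equation and with unconstrained inputs, an underactuated vessel can track position, heading and pivot-point velocity globally, exponentially and to any accuracy, despite bounded unmatched disturbances. It can do so in forward motion whenever the reference surge speed has a positive lower bound. For the standard hull and constant-speed references that turn one way, the speed $D^{-1}(\delta_M)$ separates bounded yaw rates from yaw rates of order $1/\varepsilon$.

The borderline speed $U=u^*$, the lower bound for references that turn both ways, and the best constant in Theorem 4 are not settled here. Actuator limits and measurement noise also remain to be treated.

\begin{thebibliography}{00}
\bibitem{jiang} Z. P. Jiang, ``Global tracking control of underactuated ships by Lyapunov's direct method,'' \emph{Automatica}, vol. 38, pp. 301--309, 2002.
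\bibitem{djp02} K. D. Do, Z. P. Jiang, J. Pan, ``Underactuated ship global tracking under relaxed conditions,'' \emph{IEEE Trans. Automat. Control}, vol. 47, pp. 1529--1536, 2002.
\bibitem{ma} B. L. Ma, ``Global uniform asymptotic stabilization and k-exponential trajectory tracking of underactuated surface ships with non-diagonal inertia/damping matrices,'' arXiv:1111.1029, 2011.
\bibitem{pk} K. Y. Pettersen and M. Krsti\'c, ``Control of underactuated surface vessels---Part I: Stabilization in polar coordinates,'' arXiv:2611.28620, 2026.
\bibitem{kp} M. Krsti\'c and K. Y. Pettersen, ``Control of underactuated surface vessels---Part II: Underway docking,'' arXiv:2611.28622, 2026.
\bibitem{godhavn} J. M. Godhavn, ``Nonlinear tracking of underactuated surface vessels,'' in \emph{Proc. 35th IEEE CDC}, 1996, pp. 975--980.
\bibitem{ah} A. P. Aguiar and J. P. Hespanha, ``Trajectory-tracking and path-following of underactuated autonomous vehicles with parametric modeling uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol. 52, pp. 1362--1379, 2007.
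\bibitem{ct} L. Consolini and M. Tosques, ``A minimum phase output in the exact tracking problem for the nonminimum phase underactuated surface ship,'' \emph{IEEE Trans. Automat. Control}, vol. 57, pp. 3174--3180, 2012.
\bibitem{ms} P. Morin and C. Samson, ``Practical stabilization of driftless systems on Lie groups: The transverse function approach,'' \emph{IEEE Trans. Automat. Control}, vol. 48, pp. 1496--1508, 2003.
\bibitem{do10} K. D. Do, ``Practical control of underactuated ships,'' \emph{Ocean Engineering}, vol. 37, pp. 1111--1119, 2010.
\bibitem{xm} W. J. Xie and B. L. Ma, ``Universal practical tracking control of a planar underactuated vehicle,'' \emph{Asian J. Control}, vol. 17, pp. 1016--1026, 2015.
\bibitem{wh} W. Wang and J. Huang, ``Globally adaptive path tracking control of underactuated ships,'' conference paper, 2013.
\bibitem{li16} J. H. Li, ``Path tracking of underactuated ships with general form of dynamics,'' \emph{Int. J. Control}, vol. 89, pp. 506--517, 2016.
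\bibitem{li26} J. H. Li, ``PCT-based trajectory tracking for underactuated marine vessels,'' arXiv:2604.04537, 2026.
\bibitem{fp} E. Fredriksen and K. Y. Pettersen, ``Global $\kappa$-exponential way-point maneuvering of ships: Theory and experiments,'' \emph{Automatica}, vol. 42, pp. 677--687, 2006.
\bibitem{mcb} S. Mart\'inez, J. Cort\'es, F. Bullo, ``Analysis and design of oscillatory control systems,'' \emph{IEEE Trans. Automat. Control}, vol. 48, pp. 1164--1177, 2003.
\bibitem{gam} R. V. Gamkrelidze, \emph{Principles of Optimal Control Theory}. Plenum, New York, 1978.
\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol. 42, pp. 1394--1407, 1997.
\bibitem{bpmp} D. J. W. Belleter, C. Paliotta, M. Maggiore, K. Y. Pettersen, ``Path following for underactuated marine vessels,'' in \emph{Proc. IFAC Symp. Nonlinear Control Systems}, 2016.
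\bibitem{ahk} A. P. Aguiar, J. P. Hespanha, P. V. Kokotovi\'c, ``Performance limitations in reference tracking and path following for nonlinear systems,'' \emph{Automatica}, vol. 44, pp. 598--610, 2008.
\bibitem{djp04} K. D. Do, Z. P. Jiang, J. Pan, ``Robust adaptive path following of underactuated ships,'' \emph{Automatica}, vol. 40, pp. 929--944, 2004.
\end{thebibliography}
\end{document}
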